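\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\caH}{\mathcal{H}}
\newcommand{\caX}{\mathcal{X}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator*{\argmin}{arg\,min}

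\title{Kernel interpolation converges at best logarithmically,\\ for every kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether kernel interpolation can generalize well has so far been studied one class of kernels at a time. We treat all kernels at once. For every kernel with a separable reproducing kernel Hilbert space and every distribution with non-vanishing noise, the generalization errors $R_n$ of kernel interpolation satisfy $\sum_n R_n/n=\infty$ almost surely, and no bound $R_n=O_P(v_n)$ holds if $\sum_n v_n/n<\infty$. Nothing is assumed about eigenvalues, eigenfunctions, smoothness or dimension. The same is true of ridge regression and gradient descent once the training error stays a constant below the noise level, and truncating the loss does not help. The criterion is exact: every non-increasing subpolynomial rate with $\sum_n v_n/n=\infty$ is attained by a continuous kernel in fixed dimension. It follows that no overfitted wide neural network of fixed architecture attains a polynomial rate in the kernel regime.
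\end{abstract}

\section{Introduction}

Large neural networks can fit noisy labels exactly and still predict well \cite{zhang2017}. Since a very wide network trained by gradient flow behaves like a kernel method with its neural tangent kernel \cite{jacot}, it is natural to look for an explanation of this `benign overfitting' within kernel regression. Such an explanation needs at least one kernel that overfits and yet learns at a reasonable rate. This paper asks whether there is one.

Let $(x_1,y_1),\dots,(x_n,y_n)$ be the samples and let $\caH$ be the reproducing kernel Hilbert space (RKHS) of a kernel $k$. Kernel ridge regression,
\begin{equation}\label{eq:KRR}
\hat f_\lambda=\argmin_{f\in\caH}\Big[\frac1n\sum_{i=1}^n\{y_i-f(x_i)\}^2+\lambda\norm{f}_{\caH}^2\Big],
\end{equation}
converges at polynomial, minimax optimal rates under standard conditions \cite{caponnetto}. As $\lambda\to0$ it becomes kernel interpolation,
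\begin{equation}\label{eq:inter}
\hat f_{\mathrm{inter}}=\argmin_{f\in\caH}\norm{f}_{\caH}\quad\text{subject to}\quad f(x_i)=y_i\quad(i=1,\dots,n).
\end{equation}

Polynomial rates for \eqref{eq:inter} are known when the problem changes with $n$, either because the dimension grows \cite{liang,zhanglulin} or because the kernel is given a spike that narrows with $n$ \cite{haas}. For a fixed problem, Bartlett et al.\ \cite{bartlett} showed that interpolation with independent sub-Gaussian features is consistent for eigenvalues such as $i^{-1}(\ln i)^{-2}$, at a logarithmic rate. Spectra of this kind are discussed for kernels in \cite{mallinar,barzilai}.

The known lower bounds all need structure. Inconsistency has been proved for the Laplace kernel \cite{rakhlin}, for Sobolev norms \cite{buchholz,haas,karhadkar}, for ReLU neural tangent kernels \cite{haas} and for periodic kernels on grids \cite{beaglehole}. Li, Zhang and Lin \cite{lzl}, whose paper is our starting point, obtained the bound $\Omega(n^{-\ep})$ for every H\"older kernel with polynomial eigenvalue decay and the smallest possible embedding index. Yang \cite{yang} treated stronger norms under related conditions. The bounds of \cite{bartlett,tsigler} require independent features. The general bounds of \cite{muthukumar,holzmuller,ghosh} are of order $n/p$ for $p$ features, so they say nothing about an infinite-dimensional RKHS. These results leave open whether some other kernel, on some other distribution, interpolates noise and converges at a polynomial rate.

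We show that none does, and we locate the exact boundary. Let $R_n$ be the generalization error of \eqref{eq:inter} given the first $n$ inputs. For every kernel with a separable RKHS and every noisy distribution whose samples it can interpolate,
\[
\sum_{n\ge1}\frac{R_n}{n}=\infty\qquad\text{almost surely}.
\]
Moreover, a non-increasing subpolynomial sequence $v_n$ bounds $R_n$ in probability for some kernel and some noisy distribution if and only if $\sum_n v_n/n=\infty$. Thus
\[
\frac1{\ln n\,\ln\ln n}\ \text{ is attainable},\qquad\text{whereas}\qquad
\frac1{\ln n\,(\ln\ln n)^2}\ \text{ is not}.
\]
The lower bound does not require exact interpolation. It holds for ridge regression and gradient descent whenever their training error stays a constant below the noise level.

We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_{\mathrm{HS}}$ for the Hilbert--Schmidt norm, $\preceq$ for the order of self-adjoint operators and $A_+$ for the positive part of $A$. The symbols $O(\cdot)$, $O_P(\cdot)$, $\Omega(\cdot)$ and $\asymp$ have their usual meanings.

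\section{Preliminaries}

\subsection{Reproducing kernel Hilbert space}

Let $\caX$ be any measurable space, $\rho$ a probability measure on $\caX\times\R$, $\mu$ its marginal on $\caX$, and $f^*_\rho(x)=E(y\mid x)$. Put $L^2=L^2(\caX,\mu)$. Let $k$ be a positive semi-definite kernel on $\caX$ with RKHS $\caH$, and put $h_x=k(x,\cdot)$. The following is our only condition on the kernel.

\begin{assumption}[Separability]\label{as:sep}
The space $\caH$ is separable and its elements are measurable.
\end{assumption}

\begin{example}[Continuous kernels]
Every continuous kernel on a separable metric space satisfies Assumption~\ref{as:sep} \cite[Lemma 4.33]{steinwart}. The kernel need not be bounded and the space need not be compact.
\end{example}

\begin{example}[Linear regression]
If $\caX$ is a separable Hilbert space and $k(x,x')=\ang{x,x'}$, we obtain the model of \cite{bartlett}, now with an arbitrary law of the covariates.
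\end{example}

\begin{remark}
Separability cannot be dropped. For $k(x,x')=1+\one\{x=x'\}$ and the uniform law on $[0,1]$, the interpolant equals $\sum_iy_i/(n+1)$ off the sample. It therefore learns a constant function at the rate $1/n$.
\end{remark}

\subsection{The overlap of two samples}

For $X=(x_1,\dots,x_n)$ define $S:\caH\to\R^n$ by $Sf=f[X]=(f(x_1),\dots,f(x_n))^\top$. Then $\K=SS^*$ is the kernel matrix, and $\K(X,x)=Sh_x$ lies in its range. For $t\ge0$ let
\[
P_{X,t}=S^*(\K+t)^{-1}S ,
\]
where the inverse is the Moore--Penrose inverse if $t=0$. We have $0\preceq P_{X,t}\preceq I$, and $P_{X,0}$ is the orthogonal projection onto the span of $h_{x_1},\dots,h_{x_n}$.

\begin{definition}
Let $X\sim\mu^n$ and $Q_{n,t}=E(P_{X,t})$. The \emph{fitted fraction} and the \emph{overlap} are
\[
d_n(t)=\frac1n\tr Q_{n,t},\qquad a_n(t)=\frac1n\tr Q_{n,t}^2 .
\]
\end{definition}

Thus $nd_n(t)=E\tr\{\K(\K+t)^{-1}\}$ is the expected number of degrees of freedom of ridge regression. If $X'$ is an independent copy of $X$, then $na_n(t)=E\tr(P_{X,t}P_{X',t})$. For $t=0$ this is the expected sum of the squared cosines of the principal angles between the spans of two independent samples. Clearly $0\le a_n(t)\le d_n(t)\le1$.

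\subsection{Kernel ridge regression and related estimators}

Let $(x_i,y_i)_{i\ge1}$ be i.i.d.\ from $\rho$, and let $X$ and $Y$ collect the first $n$ inputs and labels. We study estimators of the form
\begin{equation}\label{eq:spectral}
\hat f_n(x)=\K(X,x)^\top\varphi_n(\K)Y,\qquad
\frac1{z+t_n}\le\varphi_n(z)\le\frac2{z+t_n}.
\end{equation}
Here the function $\varphi_n$ and the number $t_n\in[0,\infty)$ are deterministic, and the inequalities are required only at the positive eigenvalues $z$ of $\K$. The following estimators have this form.
\begin{itemize}
\item Kernel interpolation, with $t_n=0$, and ridge regression, with $t_n=n\lambda_n$.
\item Gradient flow on $(2n)^{-1}\sum_i\{y_i-f(x_i)\}^2$, started at zero and run for time $s_n>0$. Here $z\varphi_n(z)=1-e^{-z/t_n}$ with $t_n=n/s_n$.
\item Gradient descent with step sizes $\eta_l\le1/\sup_xk(x,x)$. Here $z\varphi_n(z)=1-\prod_l(1-\eta_lz/n)$ and $t_n=n/\sum_l\eta_l$.
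\end{itemize}
In the last two cases \eqref{eq:spectral} follows from $1-e^{-z/t_n}\le z\varphi_n(z)\le\min(1,z/t_n)$.

The generalization error, which may be infinite, and the expected training error are
\[
R_n=E\Big(\big\|\hat f_n-f^*_\rho\big\|_{L^2}^2\;\Big|\;X\Big),\qquad
L_n=E\Big[\frac1n\sum_{i=1}^n\{y_i-\hat f_n(x_i)\}^2\Big].
\]

\section{Theoretical Results}

\subsection{Main theorems}

We need the labels to be noisy and the estimator to fit part of the noise.

\begin{assumption}[Noise]\label{as:noise}
There is $\sigma>0$ such that $\sigma^2\le\var(y\mid x)<\infty$ for $\mu$-a.e.\ $x$.
\end{assumption}

\begin{assumption}[Overfitting]\label{as:overfit}
We have $\limsup_{n\to\infty}L_n<\sigma^2$.
\end{assumption}

Assumption~\ref{as:overfit} is the overfitting condition of \cite{haas}, taken in expectation. Kernel interpolation satisfies it with $L_n=0$ whenever $\K$ is almost surely invertible.

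\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:sep}--\ref{as:overfit} hold. Then the deterministic numbers $a_n=a_n(t_n)$ satisfy
\begin{equation}\label{eq:diverge}
\sum_{n\ge1}\frac{a_n}{n}=\infty .
\end{equation}
For every $n\ge1$ and $\delta\in(0,1)$ we have $E(R_n)\ge\sigma^2a_n$ and, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
R_n\ge\sigma^2\big(\delta a_n-n^{-1/2}\big).
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item[(a)] Almost surely, $\sum_nR_n/n=\infty$.
\item[(b)] If $v_n>0$ and $\sum_nv_n/n<\infty$, then $R_n/v_n\to\infty$ in probability along a deterministic subsequence. In particular, $R_n$ is not $O_P(v_n)$.
\item[(c)] If also $E[\{y-f^*_\rho(x)\}^4\mid x]\le C_0\var(y\mid x)^2$ for a constant $C_0$ and $\mu$-a.e.\ $x$, then
\[
\sum_{n\ge1}\frac1n\,E\int_\caX\min\big[1,\{\hat f_n(x)-f^*_\rho(x)\}^2\big]\,d\mu(x)=\infty .
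\]
\end{enumerate}
\end{theorem}

Part (b) shows that the obstruction does not come from rare samples. Part (c) shows that it does not come from rare, very large predictions either.

Behind \eqref{eq:diverge} is an inequality valid at every sample size. It says that noise fitted at size $n$ must reappear as generalization error at the sizes $m\ge n$.

\begin{theorem}\label{thm:finite}
Suppose that Assumptions~\ref{as:sep} and~\ref{as:noise} hold. If $t_m\le t_n$ for all $m\ge n$, then
\[
\sum_{m\ge n}\frac{E(R_m)}{m}\;\ge\;\sigma^2d_n(t_n)\;\ge\;\frac{\sigma^2-L_n}{4}.
\]
\end{theorem}

The constant in the first inequality is sharp. Take $k\equiv1$, $f^*_\rho=0$, noise variance $\sigma^2$ and ridge regression with $t_m=t$. The two sides are then $\sigma^2\sum_{m\ge n}(m+t)^{-2}$ and $\sigma^2/(n+t)$.

For the converse, let $\caX\subset\R^d$ be compact. We call $\mu$ \emph{$D$-regular}, for $D>0$, if $\mu\{B(x,r)\}\asymp r^D$ uniformly over $x\in\caX$ and $0<r\le1$. Densities bounded above and below on a cube or a sphere are examples.

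\begin{theorem}\label{thm:converse}
Let $\mu$ be $D$-regular and let $k_0$ be a H\"older continuous kernel on $\caX$. Suppose that $f^*_\rho$ lies in the RKHS of $k_0$ and that $\var(y\mid x)$ is bounded. Consider interpolation with the continuous kernels
\begin{equation}\label{eq:mix}
k(x,x')=k_0(x,x')+\sum_{j\ge1}w_j\exp\big(-4^j|x-x'|^2\big),\qquad w_j\ge0,\quad0<\sum_jw_j<\infty .
\end{equation}
\begin{enumerate}
\item[(a)] Let $v_n$ be non-increasing, with $\sum_nv_n/n=\infty$ and $n^\ep v_n\to\infty$ for every $\ep>0$. There are weights, depending only on $(v_n)$ and $D$, for which $E(R_n)=O(v_n)$.
\item[(b)] There are two fixed weight sequences and $c>0$ such that the corresponding errors $R_n'$ and $R_n''$ satisfy $\min\{E(R_n'),E(R_n'')\}=O(n^{-c})$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:converse}(a) together determine the attainable rates.

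\begin{corollary}
Let $v_n$ be non-increasing with $n^\ep v_n\to\infty$ for every $\ep>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $k$ and $\rho$ satisfying Assumptions~\ref{as:sep} and~\ref{as:noise}, the interpolant \eqref{eq:inter} exists almost surely and $R_n=O_P(v_n)$.
\item[(ii)] $\sum_nv_n/n=\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} does not give a logarithmic lower bound at each large $n$, and by Theorem~\ref{thm:converse}(b) no such bound holds for all kernels. The same statement shows that the kernel has to be fixed, since alternating between two kernels already gives a polynomial rate. We do not treat a ridge parameter or stopping time chosen from the data.
\end{remark}

\subsection{Discussion}

For particular kernels, the results of \cite{rakhlin,buchholz,beaglehole,haas} give a constant lower bound, which is stronger than ours. Theorem~\ref{thm:converse} shows that a constant bound cannot hold for all kernels, and Theorem~\ref{thm:main} identifies what does.

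The bound \eqref{eq:hp} also contains the main theorem of \cite{lzl}, without its H\"older condition. Let $T=E(h_x\otimes h_x)$ have eigenvalues $\lambda_i\asymp i^{-\beta}$, suppose that the embedding index is $1/\beta$, and put $\lambda=n^{-\beta+\ep}$ with $0<\ep<\beta$. By \cite[Appendix A.4]{lzl}, which adapts \cite[Lemma 17]{fischer}, for large $n$ we have $(S^*S/n+\lambda)^{-1}\preceq3(T+\lambda)^{-1}$ with probability at least $1/2$. On this event,
\[
P_{X,0}\succeq P_{X,n\lambda}\succeq I-3\lambda(T+\lambda)^{-1}.
\]
Hence $\ang{e,Q_{n,0}e}_\caH\ge1/4$ for each unit eigenvector $e$ of $T$ with eigenvalue at least $5\lambda$. Counting these eigenvectors gives $a_n(0)=\Omega(n^{-\ep/\beta})$.

A heuristic, which our proofs do not use, explains the shape of the result. For sub-Gaussian features of large effective rank, $Q_{n,0}$ is close to $T(T+\lambda_*)^{-1}$, where $\lambda_*$ is chosen to make the trace equal to $n$ \cite{derezinski}. The Gaussian-design formula used in \cite{mallinar,zhou} predicts the variance $\sigma^2a_n/(1-a_n)$. Differentiating the equation for $\lambda_*$ shows that this equals $-\sigma^2\,d\ln(n\lambda_*)/d\ln n$. The implicit ridge $n\lambda_*$ of a fixed kernel tends to zero, so the variance is not integrable against $dn/n$. For an arbitrary kernel and distribution no such formula is available, and $T$ need not even exist. We therefore work directly with $Q_{n,t}$.

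\subsection{Proof sketch}

As in \cite{lzl}, we first bound $R_n$ below by $\sigma^2V$, where $V=\int|u_X(x)|^2d\mu(x)$ and $u_X(x)=(\K+t)^{-1}\K(X,x)$. Two further steps give the main bound.

The first step compares two independent samples. Predicting each from the other gives
\[
\tr(P_{X,t}P_{X',t})=\sum_{i,j}u_X(x_j')_i\,u_{X'}(x_i)_j ,
\]
and hence $E(V)\ge a_n(t)$. Adding one sample point changes $P_{X,t}$ by an operator of rank and norm at most one, however ill-conditioned $\K$ may be. This turns the bound in expectation into \eqref{eq:hp}.

The second step is the operator inequality
\begin{equation}\label{eq:recursion}
\frac{Q_{n+1,t}}{n+1}\succeq\frac{Q_{n,t}}{n}-\frac{Q_{n,t}^2}{n^2}.
\end{equation}
We prove it by inserting an average of leave-one-out solutions into a variational formula, a device used for Fisher information in \cite{artstein}. For interpolation, $Q_{n,0}/n$ has trace one but norm at most $1/n$. Its mass must therefore leave every finite-dimensional subspace. By \eqref{eq:recursion}, at most $a_n/n$ of the mass moves at step $n$, so every tail of $\sum_na_n/n$ is at least one. Complete proofs are in Appendix~\ref{app:proofs}.

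\section{Application to neural networks}

Fix an architecture, including its depth and activation function, and let the width $W$ vary. Let $\hat f^{\mathrm{NN}}_{W,n}$ be the randomly initialized network after gradient flow on the square loss of the first $n$ samples for a time $s_n\in(0,\infty)$. Let $L_{W,n}$ be its expected training error. We need only the following weak form of the kernel regime.

\begin{assumption}[Kernel regime]\label{as:ntk}
There is a kernel $k$ satisfying Assumption~\ref{as:sep} such that, for every $n$, almost every sample and every $x\in\caX$, the output $\hat f^{\mathrm{NN}}_{W,n}(x)$ converges in distribution as $W\to\infty$ to $\hat f_n(x)+\xi$. Here $\hat f_n$ is kernel gradient flow at time $s_n$, and the law of $\xi$ may depend on $(X,x)$ but not on $Y$.
\end{assumption}

The term $\xi$ comes from the initial output. It is zero under symmetric initialization and Gaussian under standard initialization. Limits of this form are proved for fully connected networks in \cite{jacot,lee,chen}, and their discrete-time analogues for general architectures in \cite{yanglittwin}.

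\begin{corollary}\label{cor:nn}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:ntk} and the moment condition of Theorem~\ref{thm:main}(c) hold. If $\limsup_n\liminf_WL_{W,n}<\sigma^2$, then
\[
\sum_{n\ge1}\frac1n\lim_{W\to\infty}E\int_\caX\min\big[1,\{\hat f^{\mathrm{NN}}_{W,n}(x)-f^*_\rho(x)\}^2\big]\,d\mu(x)=\infty .
\]
\end{corollary}

The corresponding result of \cite{lzl} concerns two-layer ReLU networks with uniform inputs on a sphere. Corollary~\ref{cor:nn} shows that no other fixed architecture or input distribution lets an overfitted network in the kernel regime converge at the rate $(\ln n)^{-1-\ep}$. An account of faster benign overfitting must either leave this regime or let the model or the distribution change with $n$.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{More preliminaries}

Norms and inner products without a subscript are those of $\caH$. We drop the subscript $t$ when it is fixed, and we write $X\setminus i$ for $X$ with $x_i$ removed.

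By Assumption~\ref{as:sep} and Pettis' theorem, $x\mapsto h_x$ is measurable. Hence $P_X$ is a bounded random element of the separable Hilbert space of Hilbert--Schmidt operators on $\caH$. Summing over a countable orthonormal basis gives $\tr Q_n=E(\tr P_X)$.

Maximizing a concave quadratic shows that, for $h\in\caH$,
\begin{equation}\label{eq:var}
\ang{h,P_{X,t}h}=\max_{\alpha\in\R^n}\big\{2\ang{h,S^*\alpha}-\norm{S^*\alpha}^2-t|\alpha|^2\big\}.
\end{equation}
The maximum is attained at $\alpha=(\K+t)^{-1}Sh$, which satisfies
\begin{equation}\label{eq:opt}
S^*\alpha=P_Xh,\qquad\norm{P_Xh}^2+t|\alpha|^2=\ang{h,P_Xh}.
\end{equation}

\begin{proposition}\label{prop:mono}
\begin{enumerate}
\item[(i)] The operator $P_X-P_{X\setminus i}$ is positive and has trace at most one.
\item[(ii)] The operator $Q_{n,t}$ is non-decreasing in $n$ and non-increasing in $t$. The number $a_n(t)$ is non-increasing in $t$.
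\item[(iii)] The function $d_n$ is continuous on $[0,\infty)$ and tends to zero at infinity. Also $d_{n+1}(t)\le d_n(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:var}, $P_{X,t}$ increases when a point is added or $t$ is decreased. This gives (ii), since $0\preceq A\preceq B$ implies $\tr A^2\le\tr(AB)\le\tr B^2$.

The difference in (i) is therefore between $0$ and $I$. It has rank at most one: this is clear for $t=0$, and for $t>0$ it follows from $P_X=I-t(S^*S+t)^{-1}$ and the Sherman--Morrison formula.

For (iii), $nd_n(t)=E\sum_zz/(z+t)$, where $z$ runs over the positive eigenvalues of $\K$. Dominated convergence gives the first two claims. For $t>0$, exchangeability gives $d_n(t)=1-tE\{(\K+t)^{-1}\}_{11}$. The entry
\[
\{(\K+t)^{-1}\}_{11}=\max_\alpha\{2\alpha_1-\alpha^\top(\K+t)\alpha\}
\]
cannot decrease when a point is added. The case $t=0$ follows by continuity.
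\end{proof}

\subsection{The variance term}

Define
\[
u_{X,t}(x)=(\K+t)^{-1}\K(X,x),\qquad V_n(t)=\int|u_{X,t}|^2\,d\mu,\qquad\tau_n(t)=E\int\min(1,|u_{X,t}|^2)\,d\mu .
\]

\begin{proposition}\label{prop:variance}
Let Assumption~\ref{as:noise} hold and let $t\ge t_n$. Then
\begin{equation}\label{eq:variance}
R_n\ge\sigma^2V_n(t),\qquad L_n\ge\sigma^2\{1-4d_n(t_n)\}.
\end{equation}
Under the moment condition of Theorem~\ref{thm:main}(c), there is $c_0>0$ depending only on $\sigma$ and $C_0$ such that
\begin{equation}\label{eq:clipped}
E\int\min\{1,(\hat f_n-f^*_\rho)^2\}\,d\mu\ge c_0\tau_n(t).
\end{equation}
These bounds remain true if each prediction is shifted by a random amount that is independent of $Y$ given the inputs.
\end{proposition}

\begin{proof}
Condition on the inputs and on the shift. The error at $x$ is then a constant plus $\sum_ic_i\epsilon_i$, where $c=\varphi_n(\K)\K(X,x)$ and the $\epsilon_i=y_i-f^*_\rho(x_i)$ are independent and centred. Its variance is at least $\sigma^2|c|^2$. Since $\K(X,x)$ lies in the range of $\K$, \eqref{eq:spectral} gives $|c|\ge|u_{X,t}(x)|$. This proves the bound on $R_n$ and, by Lemma~\ref{lem:pz}, also \eqref{eq:clipped}.

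Let $H=\K\varphi_n(\K)$. In the same way, the conditional variances of the $n$ training residuals add up to at least
\[
\sigma^2\tr(I-H)^2\ge\sigma^2(n-2\tr H)\ge\sigma^2(n-4\tr P_{X,t_n}).\qedhere
\]
\end{proof}

\subsection{The variance dominates the overlap}

\begin{lemma}\label{lem:overlap}
For all $n\ge1$, $t\ge0$ and $\delta\in(0,1)$,
\[
E\{V_n(t)\}\ge a_n(t),\qquad\Pr\{V_n(t)<\delta a_n(t)-n^{-1/2}\}\le\delta .
\]
\end{lemma}

\begin{proof}
Write $V$, $a$ and $Q$ for $V_n(t)$, $a_n(t)$ and $Q_{n,t}$. Let $X'$ be an independent copy of $X$, with sampling operator $S'$ and kernel matrix $\K'$. Put
\[
U=(\K+t)^{-1}SS'^*,\qquad U'=(\K'+t)^{-1}S'S^*.
\]
By cyclicity of the trace, $\tr(P_XP_{X'})=\tr(UU')$. The columns of $U$ are the vectors $u_X(x_j')$, so $E(\norm{U}_{\mathrm{HS}}^2\mid X)=nV$.

Let $\phi=\phi(X)$ be the indicator of an event of probability $p$, and put $\phi'=\phi(X')$. By independence and symmetry,
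\begin{equation}\label{eq:sym}
\norm{E(\phi P_X)}_{\mathrm{HS}}^2=E\{\phi\phi'\tr(UU')\}\le\tfrac12E\big(\phi\norm{U}_{\mathrm{HS}}^2+\phi'\norm{U'}_{\mathrm{HS}}^2\big)=nE(\phi V).
\end{equation}
The choice $\phi=1$ proves the first claim.

Next let $Z=\tr(QP_X)/n$, so that $E(Z)=a$. By Proposition~\ref{prop:mono}(i) and $0\preceq Q\preceq I$, the variable $Z$ stays in an interval of length $1/n$ when all inputs but one are fixed. The Efron--Stein inequality \cite{efron} gives $\var(Z)\le1/(4n)$. Expanding $\norm{E(\phi P_X)-pQ}_{\mathrm{HS}}^2\ge0$ and using \eqref{eq:sym}, we obtain
\[
E(\phi V)\ge2pE(\phi Z)-p^2a=p^2a+2p\cov(\phi,Z)\ge p\,(pa-n^{-1/2}).
\]
Apply this to the event $\{V<\delta a-n^{-1/2}\}$. If $p>0$, the left side is less than $p(\delta a-n^{-1/2})$, and so $p<\delta$.
\end{proof}

\subsection{The overlaps dominate the fitted fraction}

\begin{lemma}\label{lem:sum}
For all $n\ge1$ and $t\ge0$, inequality \eqref{eq:recursion} holds, and
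\[
\sum_{m\ge n}\frac{a_m(t)}m\ge d_n(t).
\]
\end{lemma}

\begin{proof}
Fix $h\in\caH$ and let $X\sim\mu^{n+1}$. Let $\alpha^{(i)}\in\R^{n+1}$ be the maximizer in \eqref{eq:var} for the sample $X\setminus i$, with a zero inserted in position $i$. Put $F_i=S^*\alpha^{(i)}=P_{X\setminus i}h$. Then $F_i$ is bounded, does not depend on $x_i$, and has mean $Q_nh$.

We use $\alpha=n^{-1}\sum_{i=1}^{n+1}\alpha^{(i)}$ as a test vector in \eqref{eq:var} for the whole sample. First,
\[
E(S^*\alpha)=\frac{n+1}{n}Q_nh .
\]
Second, each coordinate of $\alpha$ is an average of $n$ terms, so $|\alpha|^2\le n^{-1}\sum_i|\alpha^{(i)}|^2$. Third, Lemma~\ref{lem:drop} applied to the variables $F_i-Q_nh$ gives
\begin{align*}
E\norm{S^*\alpha}^2&\le\frac{(n+1)^2}{n^2}\norm{Q_nh}^2+\frac{n+1}n\big(E\norm{F_1}^2-\norm{Q_nh}^2\big)\\
&=\frac{n+1}{n^2}\norm{Q_nh}^2+\frac{n+1}nE\norm{F_1}^2 .
\end{align*}
By \eqref{eq:opt}, $E(\norm{F_1}^2+t|\alpha^{(1)}|^2)=\ang{h,Q_nh}$. Taking expectations in \eqref{eq:var} therefore yields
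\[
\ang{h,Q_{n+1}h}\ge2\,\frac{n+1}n\ang{h,Q_nh}-\frac{n+1}{n^2}\norm{Q_nh}^2-\frac{n+1}n\ang{h,Q_nh}.
\]
Dividing by $n+1$ gives \eqref{eq:recursion}.

Now sum \eqref{eq:recursion} over $m=n,\dots,N-1$ and use $Q_N\preceq I$:
\[
\frac{\ang{h,Q_nh}}n\le\sum_{m=n}^{N-1}\frac{\norm{Q_mh}^2}{m^2}+\frac{\norm{h}^2}N .
\]
Let $N\to\infty$ with $h$ fixed, and then sum over an orthonormal basis of $\caH$.
\end{proof}

\subsection{The truncated variance}

Truncation destroys the trace identity used in Lemma~\ref{lem:overlap}. We show instead that the overlap must grow whenever the truncated variance is much smaller than it.

\begin{lemma}\label{lem:trunc}
Fix $t>0$ and write $a_n=a_n(t)$ and $\tau_n=\tau_n(t)$. For all $n\ge1$,
\begin{equation}\label{eq:growth}
5(n+1)(a_{n+1}-a_n)\ge a_n-16\tau_n ,
\end{equation}
and $\sum_{m\ge n}\tau_m/m\ge d_n(t)/32$.
\end{lemma}

\begin{proof}
Let $X\sim\mu^{n+1}$, let $G=(\K+t)^{-1}$, and let $\Lambda$ be the diagonal part of $G$. The block inversion formula gives
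\begin{equation}\label{eq:loo}
q_i:=|u_{X\setminus i}(x_i)|^2=\sum_{j\ne i}\frac{G_{ij}^2}{G_{ii}^2},\qquad
P_X-P_{X\setminus i}=\frac{S^*Ge_ie_i^\top GS}{G_{ii}},
\end{equation}
where $e_i$ is the $i$th coordinate vector.

The matrix $\Gamma=\Lambda^{-1/2}G\Lambda^{-1/2}$ is positive definite with unit diagonal. Let $\Gamma'$ be its principal submatrix on $\{i:q_i\le1\}$, and let $b$ be the number of deleted indices. Since $2\Gamma_{ij}^2\le G_{ij}^2/G_{ii}^2+G_{ij}^2/G_{jj}^2$, we have
\[
\norm{\Gamma'-I}_{\mathrm{HS}}^2\le\sum_{i:\,q_i\le1}q_i .
\]
By Cauchy interlacing, the $(l+b)$th smallest eigenvalue of $\Gamma$ is at least the $l$th smallest eigenvalue of $\Gamma'$. Also $(3/4-z)_+\le(1-z)^2$ for all real $z$. Hence
\begin{equation}\label{eq:small}
\tr(\tfrac34I-\Gamma)_+\le\tfrac34b+\norm{\Gamma'-I}_{\mathrm{HS}}^2\le\sum_i\min(1,q_i).
\end{equation}
The right side has expectation $(n+1)\tau_n$.

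Put $F=G^{1/2}S$ and $\tilde\Gamma=G^{1/2}\Lambda^{-1}G^{1/2}$. Then $F^*F=P_X$, so $F$ is a contraction, and $\tilde\Gamma$ has the same eigenvalues as $\Gamma$. By \eqref{eq:loo},
\[
\sum_i(P_X-P_{X\setminus i})=F^*\tilde\Gamma F .
\]
Let $A=(Q_n+Q_{n+1})/2$. Since $0\preceq FAF^*\preceq I$,
\[
\sum_i\tr\{A(P_X-P_{X\setminus i})\}=\tr(FAF^*\tilde\Gamma)\ge\tfrac34\tr(AP_X)-\tr(\tfrac34I-\Gamma)_+ .
\]
Taking expectations and using \eqref{eq:small}, we get
\[
(n+1)\tr\{A(Q_{n+1}-Q_n)\}\ge\tfrac34\tr(AQ_{n+1})-(n+1)\tau_n .
\]

Let $\Delta=\tr Q_{n+1}^2-\tr Q_n^2$. The left side equals $(n+1)\Delta/2$. Since $Q_n\preceq Q_{n+1}$, we also have $\tr(AQ_{n+1})\ge na_n+\Delta/2$. Therefore
\[
(n+\tfrac14)\Delta\ge\tfrac32na_n-2(n+1)\tau_n ,
\]
which for $n\ge1$ implies $\Delta\ge(6a_n-16\tau_n)/5$. As $(n+1)(a_{n+1}-a_n)=\Delta-a_n$, this is \eqref{eq:growth}.

Summing \eqref{eq:growth} gives
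\[
\sum_{m=n}^{N-1}\frac{a_m}{2m}\le\sum_{m=n}^{N-1}\frac{a_m}{m+1}\le5a_N+16\sum_{m\ge n}\frac{\tau_m}m .
\]
We may assume that the last series converges. Since $a_N\le1$, the series $\sum_ma_m/m$ then converges too, so $\liminf_Na_N=0$. Let $N\to\infty$ along a sequence with $a_N\to0$, and apply Lemma~\ref{lem:sum}.
\end{proof}

\subsection{Final proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
For $m\ge n$, Proposition~\ref{prop:variance} and Lemma~\ref{lem:overlap} give $E(R_m)\ge\sigma^2a_m(t_n)$. Apply Lemma~\ref{lem:sum} and then the second inequality of \eqref{eq:variance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound $E(R_n)\ge\sigma^2a_n$ and \eqref{eq:hp} follow from Proposition~\ref{prop:variance} and Lemma~\ref{lem:overlap}.

By Assumption~\ref{as:overfit} and \eqref{eq:variance}, there are $\gamma>0$ and $n_0$ such that
\begin{equation}\label{eq:gamma}
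d_m(t_m)\ge2\gamma\qquad(m\ge n_0).
\end{equation}
Fix $n\ge n_0$. Proposition~\ref{prop:mono}(iii) gives $d_n(t_m)\ge d_m(t_m)\ge2\gamma$ for all $m\ge n$. Since $d_n$ vanishes at infinity, $t^*=\sup_{m\ge n}t_m$ is finite. By continuity, $d_n(t^*)\ge2\gamma$, and there is $t>t^*$ with $d_n(t)\ge\gamma$. Proposition~\ref{prop:mono}(ii) and Lemma~\ref{lem:sum} now give
\[
\sum_{m\ge n}\frac{a_m(t_m)}m\ge\sum_{m\ge n}\frac{a_m(t)}m\ge\gamma .
\]
This holds for every $n\ge n_0$, which proves \eqref{eq:diverge}. With the same $t$, \eqref{eq:clipped} and Lemma~\ref{lem:trunc} show that every such tail of the series in (c) is at least $c_0\gamma/32$. This proves (c).

For (a), suppose that $\caE=\{\sum_nR_n/n\le M\}$ has probability $2\delta>0$ for some finite $M$. For each $n$, the event in \eqref{eq:hp} meets $\caE$ in a set of probability at least $\delta$. Hence
\[
M\ge\sum_n\frac{E(\one_\caE R_n)}n\ge\delta\sigma^2\sum_n\frac{\delta a_n-n^{-1/2}}n=\infty ,
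\]
a contradiction.

For (b), the series $\sum_n(v_n+n^{-1/2})/n$ converges. By \eqref{eq:diverge}, there is a subsequence along which $a_n/(v_n+n^{-1/2})\to\infty$. Apply \eqref{eq:hp} along it, for each fixed $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nn}]
Put $t_n=n/s_n$. We apply Fatou's lemma, first to the convergence in distribution and then to the expectation over the sample. Together with Proposition~\ref{prop:variance} for the shift $\xi$, this gives
\[
\liminf_{W\to\infty}L_{W,n}\ge\sigma^2\{1-4d_n(t_n)\}.
\]
So \eqref{eq:gamma} holds. The truncated loss is bounded and continuous, so its expectation converges to that of the shifted kernel estimator. The latter satisfies \eqref{eq:clipped}. These two facts are all that the proof of Theorem~\ref{thm:main}(c) uses about the estimator.
\end{proof}

\subsection{Proof of the converse}

The narrow Gaussians in \eqref{eq:mix} act as a ridge on the sample, as the spikes of \cite{beaglehole,haas} and the slowly decaying spectra of \cite{bartlett,barzilai} do. We need a bound that is accurate up to a constant factor. In this subsection $c,C>0$ denote constants independent of $n$, which may change from line to line. Put
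\[
g_j(x,x')=\exp(-4^j|x-x'|^2),\qquad\kappa_j=\sum_{i\ge j}w_i,\qquad\theta=\min(2,D/2).
\]

\begin{lemma}\label{lem:upper}
In the setting of Theorem~\ref{thm:converse}, suppose that $\kappa_{j'}\ge c(j/j')\kappa_j$ for all $j'\ge j\ge1$. Let $J=J(n)$ be an integer such that $M=n2^{-DJ}$ satisfies $\ln n\le M\le n^{1/2}$, and put
\[
\omega=\kappa_J^{-1}\sum_{j\ge1}w_j2^{-\theta|j-J|}.
\]
Then, for large $n$, kernel interpolation satisfies $E(R_n)\le C(M^{-1}+M\omega^2+n^{-c})$.
\end{lemma}

\begin{proof}
We have $J\asymp\ln n$ and $\kappa_j\ge c/j$. Regularity of $\mu$ gives, for $x\in\caX$,
\begin{equation}\label{eq:gauss}
\norm{g_j(x,\cdot)}_{L^2}^2\le\int g_j(x,x')\,d\mu(x')\le C2^{-Dj}.
\end{equation}
Fix $x\in\caX$ and write $u=u_{X,0}(x)$, so that $S^*u=P_Xh_x$. The conditional mean squared error at $x$ is at most
\begin{equation}\label{eq:mse}
\{f^*_\rho(x)-u^\top f^*_\rho[X]\}^2+C|u|^2 .
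\end{equation}
We bound its expectation uniformly in $x$.

\emph{Step 1: a good event.} Let $r$ be the smallest distance between two sample points, so that $\Pr(r<z)\le Cn^2z^D$. Let $j_*$ be the least $j\ge1$ with $4^jr^2\ge\ln(2n)$. The tail bound on $r$ gives $E(j_*^2)\le C\ln^2n$.

For $j\ge j_*$, the off-diagonal entries of the matrix $g_j(X,X)$ are at most $1/(2n)$, so this matrix dominates $I/2$. The smallest eigenvalue $\ell$ of $\K$ therefore satisfies $\ell\ge\kappa_{j_*}/2\ge c/j_*$. Since $u^\top\K u\le k(x,x)$ and $f^*_\rho\in\caH$ by Lemma~\ref{lem:aron}, the quantity \eqref{eq:mse} is always at most $Cj_*$.

Let $Z$ be the number of sample points in $B=B(x,2^{-J})$, and let
\[
\caE=\{r\ge n^{-3/D},\ Z\ge1\}.
\]
Then $\Pr(\caE^c)\le C/n+e^{-cM}\le Cn^{-c}$. By the Cauchy--Schwarz inequality, $\caE^c$ contributes at most $Cn^{-c}$ to the expectation of \eqref{eq:mse}. On $\caE$ we have $j_*\le CJ$, and hence $\ell\ge c\kappa_J$.

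\emph{Step 2: comparison with a local average.} When $Z\ge1$, put $\beta_i=\one\{x_i\in B\}/Z$ and
\[
\Delta=\norm{S^*(u-\beta)}=\norm{P_X(h_x-S^*\beta)}.
\]
Split $k=k^-+k^+$, where $k^+=\sum_{j\ge J}w_jg_j$. Then $h_x-S^*\beta=f_1-f_2+f_3$, with
\[
f_1=\sum_i\beta_i\{k^-(x,\cdot)-k^-(x_i,\cdot)\},\qquad f_2=\sum_i\beta_ik^+(x_i,\cdot),\qquad f_3=k^+(x,\cdot).
\]
Lemma~\ref{lem:aron}, the H\"older continuity of $k_0$ and the inequality $1-e^{-z}\le z$ give
\[
\norm{f_1}^2\le Cn^{-c}+2\sum_{j<J}w_j4^{j-J}\le Cn^{-c}+2\kappa_J\omega .
\]

Lemma~\ref{lem:aron} also gives $\norm{f_2}^2\le\sum_{i,i'}\beta_i\beta_{i'}k^+(x_i,x_{i'})$. The diagonal terms add up to $\kappa_J/Z$, and $E(Z^{-1};\,Z\ge1)\le2/\{n\mu(B)\}\le C/M$. Given which points fall in $B$, these points are independent with law $\mu(\cdot\mid B)$. By \eqref{eq:gauss}, each off-diagonal value $k^+(x_i,x_{i'})$ then has conditional mean at most $C\sum_{j\ge J}w_j2^{-D(j-J)}$. Thus
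\[
E(\one_\caE\norm{f_2}^2)\le C\kappa_J(M^{-1}+\omega).
\]

For the last term, $\norm{P_Xf_3}^2=f_3[X]^\top\K^{-1}f_3[X]\le|f_3[X]|^2/\ell$. Minkowski's inequality and \eqref{eq:gauss} give
\[
E(\one_\caE\norm{P_Xf_3}^2)\le\frac{Cn}{\kappa_J}\Big(\sum_{j\ge J}w_j2^{-Dj/2}\Big)^2\le C\kappa_JM\omega^2 .
\]
Since $2\omega\le M^{-1}+M\omega^2$ and $\kappa_J^{-1}\le C\ln n$, we conclude that
\begin{equation}\label{eq:Delta}
E(\one_\caE\Delta^2)\le C\kappa_J(M^{-1}+M\omega^2+n^{-c}).
\end{equation}

\emph{Step 3: variance and bias.} On $\caE$,
\[
|u|^2\le2|\beta|^2+2\Delta^2/\ell\le2/Z+C\Delta^2/\kappa_J .
\]
The function $f^*_\rho$ is H\"older continuous because it lies in the RKHS of $k_0$. Hence
\[
|f^*_\rho(x)-u^\top f^*_\rho[X]|\le|f^*_\rho(x)-\beta^\top f^*_\rho[X]|+\norm{f^*_\rho}\Delta\le C(n^{-c}+\Delta).
\]
Insert both bounds into \eqref{eq:mse}, apply \eqref{eq:Delta}, and integrate over $x$.
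\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
(a) Let $b_j=v_{\lceil2^{4Dj}\rceil}$ and $\gamma_j=\min\{1/(j+1),b_j\}$. Since $v_n$ is non-increasing and $\sum_nv_n/n=\infty$, we have $\sum_jb_j=\infty$. Cauchy's condensation test gives $\sum_l2^lb_{2^l}=\infty$, and so
\[
\sum_l2^l\gamma_{2^l}\ge\sum_l\min(1/2,\,2^lb_{2^l})=\infty .
\]
By the same test, $\sum_j\gamma_j=\infty$.

Define $w_j=\gamma_j\prod_{i<j}(1-\gamma_i)$. Because $\sum_j\gamma_j$ diverges, the products tend to zero, and telescoping gives $\kappa_j=\prod_{i<j}(1-\gamma_i)$. This is the only use of the divergence. Since $\gamma_i\le1/(i+1)$, we get $\kappa_{j'}\ge(j/j')\kappa_j$ for $j'\ge j$.

Let $\bar v=\min(v_n,1/\ln n)$, and let $J$ be the largest integer with $M=n2^{-DJ}\ge1/\bar v$. Then $M\asymp1/\bar v$. For large $n$ we have $\ln n\le M\le n^{1/2}$, and so $2^{2DJ}\ge n$.

For $j\ge J/2$ it follows that $\gamma_j\le\min(2/J,v_n)\le C\bar v$ and $\kappa_j\le2\kappa_J$. Hence $w_j=\gamma_j\kappa_j\le C\bar v\kappa_J$. The indices $j<J/2$ contribute at most $2^{-\theta J/2}/\kappa_J\le Cn^{-c}$ to $\omega$. Since $n^{-c}=o(\bar v)$, we obtain $\omega\le C\bar v$. Lemma~\ref{lem:upper} gives $E(R_n)\le C\bar v\le Cv_n$.

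(b) For the first kernel, let $w_j=1/j$ if $j=4^l$ with $l$ even, and $w_j=0$ otherwise. For the second, do the same with $l$ odd. In both cases $\kappa_j\asymp1/j$.

Put $\zeta=\theta/(4D)\le1/8$, and choose $J$ so that $M\asymp n^\zeta$. The open interval $(J/2,2J)$ contains at most one power of $4$, so one of the two weight sequences vanishes on it. For that sequence,
\[
\omega\le CJ2^{-\theta J/2}\le Cn^{-\zeta}\ln n .
\]
Lemma~\ref{lem:upper} bounds its expected error by $C(n^{-\zeta}\ln^2n+n^{-c})$.
\end{proof}

\section{Auxiliary results}

The first lemma goes back to Hoeffding \cite{hoeffding}; see also \cite{efron,artstein}.

\begin{lemma}\label{lem:drop}
Let $x_1,\dots,x_{n+1}$ be independent. Let $F_1,\dots,F_{n+1}$ be centred, square-integrable functions of them with values in a separable Hilbert space, where $F_i$ does not depend on $x_i$. Then
\[
E\Big\|\sum_iF_i\Big\|^2\le n\sum_iE\norm{F_i}^2 .
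\]
\end{lemma}

\begin{proof}
The Hoeffding decomposition writes $F_i=\sum_AF_{i,A}$, where $A$ runs over the non-empty sets of indices not containing $i$. Components with different $A$ are orthogonal, also for different $i$. Each $A$ occurs for at most $n$ values of $i$, so $E\norm{\sum_iF_{i,A}}^2\le n\sum_iE\norm{F_{i,A}}^2$. Now sum over $A$.
\end{proof}

\begin{lemma}\label{lem:pz}
Let $\epsilon_1,\dots,\epsilon_n$ be independent and centred, with $E\epsilon_i^4\le C_0(E\epsilon_i^2)^2<\infty$. For constants $b,c_1,\dots,c_n$, let $\xi=b+\sum_ic_i\epsilon_i$ and $v=\var(\xi)$. Then
\[
E\min(1,\xi^2)\ge\frac{\min(1,v)}{64(C_0+3)} .
\]
\end{lemma}

\begin{proof}
Expanding the fourth power gives $E(\xi-b)^4\le(C_0+3)v^2$. Hence $E\xi^4\le8(C_0+3)(E\xi^2)^2$. By the Paley--Zygmund inequality, $\xi^2\ge E(\xi^2)/2\ge v/2$ with probability at least $1/\{32(C_0+3)\}$.
\end{proof}

The last lemma is part of Aronszajn's theorem on sums of kernels \cite{aronszajn}.

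\begin{lemma}\label{lem:aron}
If $k'$ and $k-k'$ are positive semi-definite kernels, then the RKHS $\caH'$ of $k'$ is contained in the RKHS $\caH$ of $k$, and $\norm{f}_\caH\le\norm{f}_{\caH'}$ for all $f\in\caH'$.
\end{lemma}

\end{document}
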